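# The Optimal Reconstruction Error Under a Uniform ℓ∞ Prior, up to Absolute Constants, for Every Measurement Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**—Regularized modified basis pursuit (reg-mod-BP) recovers a sparse signal from a support estimate and from values known on it to within ±ρ. We ask how accurate any method can be when the measurements are too few for exact reconstruction. We assume noiseless measurements, independent uniform errors in the known values, and that the missed support has been identified and indexes linearly independent columns. Thresholding reg-mod-BP identifies it under a restricted isometry condition, provided the missed entries are large enough. For every measurement matrix, we determine the minimax error covariance up to absolute constants. It is comparable to the expected error covariance of a Gaussian model in which each entry has prior standard deviation equal to the slack of its constraint. We also give a deterministic formula, which corrects the ℓ₁ Lewis weight equation by a term involving pairs of entries. Finally, we show that the mean absolute error of reg-mod-BP itself (with least-norm tie-breaking) on the support estimate is, within a factor of two, ρ times the expected number of constraints active at its output.

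**Index Terms**—Compressive sensing, sparse reconstruction, minimax estimation, uniform noise

## I. INTRODUCTION

We consider the reconstruction of a sparse $x\in\mathbb R^m$ from $n$ measurements $y=Ax$. We are also given a support estimate $T$ and values $\mu_T$ with $\|x_T-\mu_T\|_\infty\le\rho$. In dynamic imaging, both may come from the preceding frame.

Modified-CS [2] uses only $T$. Lu and Vaswani [1], [3] studied reg-mod-BP, which also imposes the $\ell_\infty$ constraint. They showed that constraints which are exactly active at $x$, with suitable signs, weaken the conditions for exact reconstruction. Their simulations show a large reduction in error even for uniformly distributed prior errors, when no constraint is active. The error bound of [1] requires $\delta_{k+2u}<1$, where $k=|T|$, $u$ is the number of missed support entries, and $\delta_s$ is the restricted isometry constant. It therefore gives no information when $n<k+u$, where the signal values are indispensable.

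In this work, we determine what such a prior is worth for an arbitrary matrix. Up to absolute constants, and on average over the prior errors, *a constraint with slack $s$ is worth a Gaussian observation of that entry with standard deviation $s$*. This holds even though the decoder does not know the slacks.

Once the support is identified, the problem is equivalent to linear regression with uniform noise, the design being a null space basis. This model also describes dithered quantization, where consistent reconstruction is known to beat linear methods [4]. Powell and Whitehouse [5], Jacques [6], and Yi and Neykov [7] proved upper bounds under distributional assumptions on a random design. The work [7] also gives minimax lower bounds that nearly match for some designs. Our result covers every fixed design and every quadratic loss. We know of no earlier formula of this generality that is accurate up to absolute constants.

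The estimator is defined in Sec. II, and its error is characterized in Sec. III. Sec. IV treats plain reg-mod-BP, and Sec. V gives two examples. The proofs of the theorems are in the Appendix. Throughout, a prime denotes transpose, $c,C>0$ are absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

## II. CENTERED REGULARIZED MODIFIED BASIS PURSUIT

Let $\Delta\triangleq\mathrm{supp}(x)\setminus T$ and $u\triangleq|\Delta|$. The signal and the matrix are deterministic. As in the error experiments of [1], we assume that

$$e_i\triangleq\mu_i-x_i,\ i\in T,\ \text{ are independent and uniform on }[-\rho,\rho].\tag{1}$$

Reg-mod-BP solves

$$\min_\beta\|\beta_{T^c}\|_1\quad\text{s.t.}\quad y=A\beta,\ \ \|\beta_T-\mu_T\|_\infty\le\rho.\tag{2}$$

*Lemma 1:* Let $\delta_{2u}<\sqrt2-1$ and put

$$\alpha\triangleq\frac{4\sqrt{1+\delta_{2u}}}{1-(1+\sqrt2)\delta_{2u}}\,\rho\sqrt k\,\|A_T\|.$$

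If $|x_j|>2\alpha$ for all $j\in\Delta$, then every minimizer $\hat x$ of (2) satisfies $\{j\notin T:|\hat x_j|>\alpha\}=\Delta$.

Indeed, $h=\hat x-x$ obeys $\|A_{T^c}h_{T^c}\|_2\le2\rho\sqrt k\|A_T\|$, and $\|\hat x_{T^c}\|_1\le\|x_{T^c}\|_1$. The stability proof in [8] uses only these two facts and gives $\|h_{T^c}\|_2\le\alpha$.

From now on $\Delta$ is taken as identified. Define $\bar x$ as the centroid of the polytope

$$\{\beta:\ y=A\beta,\ \ \|\beta_T-\mu_T\|_\infty\le\rho,\ \ \mathrm{supp}(\beta)\subseteq T\cup\Delta\}.\tag{3}$$

This is Pitman's estimator [9].

Let the columns of $U\in\mathbb R^{m\times d}$ be a basis for the null vectors of $A$ supported on $T\cup\Delta$. Thus $d=k+u-\mathrm{rank}(A_{T\cup\Delta})$ is the number of missing measurements. Let $V$ consist of the rows $v_i'$, $i\in T$, of $U$. If $A_\Delta$ has full column rank, so does $V$, and

$$\bar x-x=U\bar z,\qquad \bar z\triangleq\text{centroid of }\{z:\|e-Vz\|_\infty\le\rho\}.$$

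The error covariance is therefore $U\Sigma U'$, where $\Sigma\triangleq E[\bar z\bar z']$. Indices with $v_i=0$ are recovered exactly, and we omit them from all sums.

## III. OPTIMAL RECONSTRUCTION ERROR

Let $s_i\triangleq\rho-|e_i|$ be the slack of constraint $i$ at the true signal, and define

$$H\triangleq\sum_{i\in T}\frac{v_iv_i'}{s_i^2}.$$

For a positive definite $d\times d$ matrix $P$, define

$$w_i\triangleq\sqrt{v_i'P^{-1}v_i},\qquad q_i\triangleq v_i/w_i,\qquad \gamma_{ij}\triangleq q_i'P^{-1}q_j,\qquad r_{ij}\triangleq q_j-\gamma_{ij}q_i.$$

Consider the equation

$$P=\sum_i w_iq_iq_i'+\sum_{i,j}w_iw_j\log\Big(\frac1{1-\gamma_{ij}^2}\Big)r_{ij}r_{ij}'.\tag{4}$$

Pairs with parallel $v_i,v_j$ contribute zero, here and in the similar sums below.

*Theorem 1 (Optimal Error Covariance):* Assume (1). Let $A$ be any matrix such that $A_\Delta$ has full column rank and $d\ge1$.

1) For every $W\succeq0$, the centroid is minimax for the loss $(\hat x-x)'W(\hat x-x)$ over signals supported on $T\cup\Delta$. Its risk is $\mathrm{tr}(WU\Sigma U')$. This remains true if a lower bound on $\min_{j\in\Delta}|x_j|$ is imposed.

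2) The error covariance satisfies
$$c\,E[H^{-1}]\ \preceq\ \Sigma\ \preceq\ C\,E[H^{-1}].\tag{5}$$

3) Equation (4) has a positive definite solution, and every such solution satisfies
$$c\rho^2P^{-1}\ \preceq\ \Sigma\ \preceq\ C\rho^2P^{-1}.\tag{6}$$

Part 1 is the classical optimality of Pitman's estimator. The contribution is in parts 2 and 3. The constants have not been optimized.

To interpret (5), take $\Delta=\emptyset$ and $D=\mathrm{diag}(s_i^2)$. Then

$$VH^{-1}V'=D-DA_T'(A_TDA_T')^\dagger A_TD,$$

which is the posterior covariance under a Gaussian prior with covariance $D$. Zero slack corresponds to a known entry, in agreement with the role of active constraints in [1].

Equation (4) without its second sum defines the $\ell_1$ Lewis weights [10], [11]. The second sum accounts for two nearly parallel constraints that are nearly active on opposite sides. Sec. V-B shows that it cannot be dropped.

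*Corollary 1:* Under the assumptions of Theorem 1,

$$E(\bar x_i-x_i)^2\asymp\rho^2w_i^2\ \ (i\in T),\qquad\sum_{i\in T}\sqrt{E(\bar x_i-x_i)^2}\asymp\rho d.$$

Thus each missing measurement costs order $\rho$ in summed root mean square error. The matrix decides only how this cost is distributed over $T$.

## IV. RECONSTRUCTION ERROR OF REG-MOD-BP

The next result concerns (2) without thresholding or centering. It needs no assumption on $A$ or $x$.

*Theorem 2 (Error and Active Constraints):* Assume (1), and let $\hat x$ be the minimizer of (2) with least Euclidean norm. Let $p_i\triangleq\Pr(|\hat x_i-\mu_i|=\rho)$. Then

$$\rho\,p_i\le E|\hat x_i-x_i|\le2\rho\,p_i\qquad\text{for all }i\in T.$$

The number of constraints active at $\hat x$ is observable. Its expectation, multiplied by $\rho$, gives $E\|\hat x_T-x_T\|_1$ within a factor of two. For the centroid, Corollary 1 bounds the same error by $C\rho d$.

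## V. EXAMPLES

### A. Fourier Measurements

Let $T$ contain all $m$ indices. Let $A$ consist of the real and imaginary parts of any set of discrete Fourier rows, with rank $n<m$. The null space is invariant under cyclic shifts, so all entries of $\bar x$ have the same mean square error. By Corollary 1,

$$E(\bar x_i-x_i)^2\asymp\rho^2(1-n/m)^2$$

for every choice of frequencies. Projecting $\mu$ orthogonally onto $\{\beta:y=A\beta\}$ gives $\rho^2(1-n/m)/3$ instead.

### B. The Pair Term Is Necessary

Let $M\ge2$ and $k=2M$. Let the null space consist of the vectors with entries $z_j\pm z_0$, $1\le j\le M$. A Schur complement gives

$$(H^{-1})_{00}=\rho^2\Big(\sum_jY_j\Big)^{-1},\qquad Y_j=\frac{4\rho^2}{s_{j+}^2+s_{j-}^2}\ge2.$$

Since $\Pr(Y_j>t)\asymp1/t$ for $t\ge2$, the variable $\min(Y_j,M)$ has mean of order $\log M$ and variance $O(M)$. Chebyshev's inequality and (5) give $\Sigma_{00}\le C\rho^2/(M\log M)$.

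The Lewis equation has the solution $P=V'V/w$ with $w=(M+1)/(2M)$, and so predicts $\Sigma_{00}\asymp\rho^2/M$. It misses the logarithmic gain known for location estimation with triangular noise [12].

## VI. CONCLUSIONS

For noiseless measurements, independent uniform prior errors and an identified support, we characterized the optimal error covariance for every matrix, up to absolute constants. The characterization shows that only single constraints and pairs of constraints need to be accounted for. Measurement noise and other prior error distributions are not covered.

## VII. APPENDIX

### A. Key Lemmas

Sec. VII-B shows that (4) has a solution. After scaling and a change of basis, we may assume that $\rho=1$ and $P=I$. Then $v_i=w_iq_i$ with unit vectors $q_i$. Write $|\cdot|$ for the Euclidean norm, and put

$$\theta_{ij}\triangleq|r_{ij}|=\sqrt{1-\gamma_{ij}^2},\qquad L_{ij}\triangleq\log(1/\theta_{ij}^2).$$

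Let $S$ and $R$ be the two sums in (4). Since $S+R=I$,

$$S\preceq I,\quad R\preceq I,\quad\sum_jw_j\gamma_{ij}^2\le1,\quad w_i\le1,\quad V'V\preceq I.\tag{7}$$

Theorem 1 rests on three inequalities.

*Lemma 2:* $\Sigma\succeq cE[H^{-1}]$.

*Lemma 3:* $E[H^{-1}]\succeq cI$.

*Lemma 4:* $\Sigma\preceq CI$.

The proof of Lemma 4 uses three further lemmas. Changing the sign of a $v_i$ affects neither $\Sigma$ nor (4).

*Lemma 5:* The indices can be partitioned into clusters, each with $\sum w_i\le2$, and the signs of the $v_i$ can be chosen, so that the following holds. Write $i\sim j$ for indices in the same cluster, and let $g_{ij}\triangleq q_j-q_i$. Then $\theta_{ij}^2\le|g_{ij}|^2\le2\theta_{ij}^2$ for $i\sim j$, and

$$cI\preceq S+R_0\preceq CI,\qquad R_0\triangleq\sum_{i\sim j}w_iw_jL_{ij}g_{ij}g_{ij}'.$$

*Lemma 6:* Let $p(t)=(3-|t|)/8$ on $[-2,2]$, and zero elsewhere. Let $\phi$ be the standard normal density conditioned on $[-1,1]$. For finitely many $\beta_i>0$ with $\sum\beta_i\le2$, define

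$$f(\xi)=\int\prod_ip(\xi_i-\beta_it)\,\phi(t)\,dt.$$

Let $[t_-(\xi),t_+(\xi)]$ be the support of the integrand. Suppose that $\lambda=t_+-t_->0$ at $\xi$, and that $t_\pm$ are affine near $\xi$. Then, for every direction $b$,

$$\liminf_{\epsilon\to0}\frac1{\epsilon^2}\log\frac{f(\xi)^2}{f(\xi+\epsilon b)f(\xi-\epsilon b)}\ge c\Big(|b|^2+(\partial_bt_+)^2+(\partial_bt_-)^2+\frac{(\partial_bt_+-\partial_bt_-)^2}{\lambda^2}\Big).$$

*Lemma 7:* Let $\omega_\alpha$ be finitely many independent variables. Let $Y_\alpha(\omega_\alpha)$ be centered symmetric matrices with $\|Y_\alpha\|\le b$ and $\sum EY_\alpha^2\preceq\sigma^2I$. Suppose the random vector $z$ has degree less than $\ell$, meaning that it is a sum of square integrable terms, each depending on fewer than $\ell$ variables. Then

$$\Big\|\sum_\alpha Y_\alpha z\Big\|_{L^2}\le(2\sqrt\ell\,\sigma+\ell b)\|z\|_{L^2}.$$

### B. Proof of Theorem 1 and Corollary 1

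*Part 1.* Draw $x=x^0+Uz$ with $z$ uniform in a large ball. Taking $x^0_\Delta$ large meets any lower bound on the missed entries. The measurements do not depend on $z$, and the polytopes (3) have uniformly bounded diameter. Hence, with probability tending to one as the radius grows, (3) lies inside the support of this prior. On that event the posterior is uniform on (3), and its mean is $\bar x$. Since the error of $\bar x$ is bounded, the Bayes risk tends to its constant risk $\mathrm{tr}(WU\Sigma U')$.

*Existence.* Let $J(P)$ be the right side of (4). It is continuous in $P$. Suppose $\lambda I\preceq P\preceq\Lambda I$. The first sum lies between $\sqrt\lambda\,M_0$ and $\sqrt\Lambda\,M_0$, where $M_0=\sum v_iv_i'/|v_i|\succ0$. Fix $\lambda$ so small that $\sqrt\lambda M_0\succeq\lambda I$.

We have $w_i\le|v_i|/\sqrt\lambda$. Also, $1-\gamma_{ij}^2$ is at least $\lambda/\Lambda$ times the squared sine of the Euclidean angle between $v_i$ and $v_j$. Together with

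$$r_{ij}r_{ij}'\preceq2q_iq_i'+2q_jq_j',\tag{8}$$

this gives $\|J(P)\|=O(\sqrt\Lambda\log\Lambda)$ for fixed $V$ and $\lambda$. For large $\Lambda$, $J$ therefore maps $\{\lambda I\preceq P\preceq\Lambda I\}$ into itself. Brouwer's theorem gives a solution.

*Bounds.* Lemmas 2–4 give (5) and (6).

*Corollary 1.* The first claim follows from (6). Next, $\theta_{ij}^2L_{ij}\le\gamma_{ij}^2$, so (7) gives $\mathrm{tr}R\le\sum w_i=\mathrm{tr}S$. Hence $d/2\le\sum w_i\le d$. ∎

### C. Proof of Lemma 2

We reveal the order of magnitude of each slack and use the van Trees argument [13]. Let $\chi(t)=\cos(\pi t/2)1\{|t|\le1\}$ and

$$\chi_j(t)=\chi\Big(\log\frac{1+t}{1-t}-j\Big),\qquad j\in\mathbb Z.$$

Then $\sum_j\chi_j^2=1$ on $(-1,1)$. Independently for each $i$, assign the label $j$ with probability $\chi_j(e_i)^2$. Given the labels, the $e_i$ are independent, with compactly supported $C^1$ densities proportional to $\chi_j^2$.

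On the support of $\chi_j$ we have $1-|t|\asymp\exp(-|j|)$. So label $j$ has probability at most $C\exp(-|j|)$, and its density has Fisher information at most $C\exp(2|j|)$. The random Fisher information $I_i$ of entry $i$ is thus stochastically dominated by $C/s_i^2$.

Let $f$ be the conditional density of $e$. Since $\bar z(e+Vb)=\bar z(e)+b$, integration by parts gives

$$a'b=-E[(a'\bar z)\,\partial_{Vb}\log f\mid\text{labels}].$$

Applying Cauchy–Schwarz and optimizing over $b$, we get

$$E[(a'\bar z)^2\mid\text{labels}]\ge a'\Big(\sum_i I_iv_iv_i'\Big)^{-1}a.$$

Now take expectations and use the domination. ∎

### D. Proof of Lemma 3

We use three standard facts about a Poisson process $X$ with finite intensity $\nu$ [14]. For bounded $F$, write $D_\xi F(X)=F(X+\xi)-F(X)$.

- Mecke formula: $E\sum_{\xi\in X}F(\xi,X)=\int EF(\xi,X+\xi)\,d\nu$ for $F\ge0$. This also holds for $\sigma$-finite $\nu$.
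- Poincaré inequality: $\mathrm{Var}\,F\le\int E(D_\xi F)^2d\nu$.
- Perturbation formula: $EF(X)-F(\emptyset)=\int_0^1\!\int ED_\xi F(X_\lambda)\,d\nu\,d\lambda$, where $X_\lambda$ has intensity $\lambda\nu$.

Let $\Xi$ be a Poisson process of points $(i,t)$, $t>0$, with intensity $w_i\,dt$. Put $H_\Xi=\sum_{(i,t)\in\Xi}q_iq_i'/t^2$. If $t_i$ is the first time with index $i$, then $w_it_i$ is standard exponential, and $s_i$ stochastically dominates $\min(w_it_i,1)/2$. We may therefore couple so that $H\preceq4(I+H_\Xi)$.

Fix a unit vector $a$. It suffices to construct a random $Z$ with

$$|Z|\le1,\qquad E[a'Z]\ge\tfrac12,\qquad E[Z'H_\Xi Z]\le C,\tag{9}$$

because $(E[a'Z])^2\le E[a'(I+H_\Xi)^{-1}a]\;E[Z'(I+H_\Xi)Z]$.

*Construction.* We use random Kaczmarz projections (cf. [15]), visiting tight constraints more often. Let $t_0$ be a small absolute constant. Put $\kappa(t)=\lfloor t^{-1/20}\rfloor$ for $t\le t_0$, and $\kappa(t)=0$ otherwise.

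Order the *slots* $(r,t)$ by increasing sweep number $r=1,2,\dots$, and within a sweep by decreasing $t$. The point $(i,t)$ applies $\Pi_i=I-q_iq_i'$ at the slots $(1,t),\dots,(\kappa(t),t)$. For a configuration $X$ and an interval $\mathcal I$ of slots, let $\Pi_{\mathcal I}(X)$ be the ordered product of the projections in $\mathcal I$. Let $Z(X)$ be the full product applied to $a$, and take $Z=Z(\Xi)$.

*Step 1: Stability.* Let $B$ be a fixed configuration, and let $X$ be the part of $\Xi$ with times at most $\tau$. Put $\varepsilon=\int_0^\tau\kappa^2$. Then $\varepsilon\le C\tau^{9/10}$, and $\varepsilon\le1/2$ if $t_0$ is small. We claim that, for every $\mathcal I$ and every unit vector $b$, the vector $\Gamma=\Pi_{\mathcal I}(B+X)b-\Pi_{\mathcal I}(B)b$ satisfies

$$|E\Gamma|\le\varepsilon,\qquad E|\Gamma|^2\le2\varepsilon.\tag{10}$$

Add a point $(l,t)$ to any configuration, and expand each of its projections as $I-q_lq_l'$. Group the terms by the first slot $s$ at which $-q_lq_l'$ is chosen. The change in the product applied to $b$ is

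$$D_l=-\sum_s\Pi^{l}_{>s}q_l\,(q_l'\Pi_{<s}b).$$

Here a superscript lists the added points that the product includes. Since $S\preceq I$, we get $\sum_lw_l|D_l|^2\le\kappa(t)^2$.

Grouping by both the first and the last chosen slot writes $D_l$ as at most $\kappa(t)^2$ terms $\alpha_l\,\Pi_{>\tilde s}\,q_lq_l'\,\Pi_{<s}b$. In each term $|\alpha_l|\le1$, and the two products do not depend on $l$. Hence $|\sum_lw_lD_l|\le\kappa(t)^2$. The perturbation formula and the Poincaré inequality now give (10).

Taking $B=\emptyset$ and $\tau=t_0$ proves $E[a'Z]\ge1/2$. By the Mecke formula,

$$E[Z'H_\Xi Z]=\int_0^\infty\frac{\Phi(t)}{t^2}dt,\qquad\Phi(t)=\sum_iw_iE\big(q_i'Z(\Xi+(i,t))\big)^2.$$

For $t>t_0$ the added point does not act, so $\Phi(t)\le1$.

Fix $t\le t_0$, and put $\kappa=\kappa(t)$ and $\tau=t^{3/4}$. Then $\kappa^2\varepsilon^2\le Ct^{5/4}$. Condition on the part $B$ of $\Xi$ with times above $\tau$, and define

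$$F_i(X)=q_i'Z(B+X+(i,t)).$$

We have $F_i(\emptyset)=0$, because the last projection applied is then $\Pi_i$.

*Step 2: The mean of $F_i$.* The first-slot expansion in the point $(i,t)$ writes $F_i$ as a sum of $\kappa+1$ products $\alpha_i\beta_i$. Here $\alpha_i$ is $1$ or $-q_i'\Pi^i_{>s}q_i$, and $\beta_i=q_i'\Pi_{\mathcal I}a$ with $\Pi_{\mathcal I}$ not depending on $i$. Marking values at $X=\emptyset$ by a superscript $0$, we have

$$E[\alpha_i\beta_i]-\alpha_i^0\beta_i^0=\beta_i^0E[\alpha_i-\alpha_i^0]+\alpha_i^0E[\beta_i-\beta_i^0]+E[(\alpha_i-\alpha_i^0)(\beta_i-\beta_i^0)].$$

By (10), these three terms have $w$-weighted $\ell_2$ norms at most $\varepsilon$, $\varepsilon$ and $2\varepsilon$. Thus $\sum_iw_i(EF_i)^2\le C\kappa^2\varepsilon^2$.

*Step 3: The variance of $F_i$.* Add a second point $(j,\tilde t)$, and group the terms by the first chosen slot of each added point. Then $D_{(j,\tilde t)}F_i$ is a sum of at most $(\kappa+1)\kappa(\tilde t)$ terms of the following forms, with slot intervals suppressed:

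$$(-1)(q_i'\Pi^jq_j)(q_j'\Pi a),\qquad(q_i'\Pi^{ij}q_i)(q_i'\Pi^jq_j)(q_j'\Pi a),\qquad(q_i'\Pi^{ij}q_j)(q_j'\Pi^iq_i)(q_i'\Pi a).$$

Write any one of these as $f_3f_2f_1$. For every configuration, each of the following is at most one:

- $f_3^2$;
- the weighted sum of $f_2^2$ over the index absent from $f_1$;
- the weighted sum of $f_1^2$ over its own index.

By (10), the same three quantities have expectation at most $2\varepsilon$ when $f_r$ is replaced by $f_r-f_r^0$. Now use

$$f_3f_2f_1-f_3^0f_2^0f_1^0=f_3f_2(f_1-f_1^0)+f_3(f_2-f_2^0)f_1^0+(f_3-f_3^0)f_2^0f_1^0.$$

The factors marked $0$ are deterministic given $B$. So each term on the right has $\sum_{i,j}w_iw_jE(\cdot)^2\le2\varepsilon$, and

$$\sum_{i,j}w_iw_jE\big(D_{(j,\tilde t)}F_i(X)-F_i(\{(j,\tilde t)\})\big)^2\le C\varepsilon\kappa^2\kappa(\tilde t)^2.$$

Apply the Poincaré inequality, add Step 2, and average over $B$:

$$\Phi(t)\le Ct^{5/4}+2\int_0^\tau\sum_{i,j}w_iw_jE\,F_i(\{(j,\tilde t)\})^2\,d\tilde t.\tag{11}$$

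*Step 4: One pair.* If $\tilde t>t$, the last projection is again $\Pi_i$, and the integrand vanishes. Let $\tilde t<t$. The points of $B$ do not act after sweep $\kappa_0=\lfloor t^{-3/80}\rfloor$. For small $t_0$ we have $N\triangleq\kappa-\kappa_0\ge\kappa/2+1$.

Let $z_{ij}$ be the state after sweep $\kappa_0$. The final state is $(\Pi_j\Pi_i)^Nz_{ij}$. Since $\Pi_i\Pi_jq_i=-\gamma_{ij}r_{ij}$ and $\Pi_i\Pi_jr_{ij}=\gamma_{ij}^2r_{ij}$,

$$F_i(\{(j,\tilde t)\})^2=\gamma_{ij}^{4N-2}(r_{ij}'z_{ij})^2\le\gamma_{ij}^{2\kappa+2}(r_{ij}'z_{ij})^2.$$

Split $z_{ij}=[z_{ij}-Z(B)]+[Z(B)-Z]+Z$, at the cost of a factor three in the square.

For the first bracket, let $z_s$ be the state at slot $s$ when only $B$ acts. An extra projection along $q$ changes a discrepancy $b$ into $(I-qq')b-q(q'z_s)$. This increases $|b|^2$ by at most $(q'z_s)^2$, while common projections do not increase it. Using $\gamma_{ij}^{2\kappa}\theta_{ij}^2\le1/\kappa$ and (7), we obtain

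$$\sum_{i,j}w_iw_j\gamma_{ij}^{2\kappa+2}\theta_{ij}^2|z_{ij}-Z(B)|^2\le2\kappa_0/\kappa\le Ct^{1/80}.$$

The second bracket contributes at most $2\varepsilon$, by (10), $\gamma_{ij}^2\le L_{ij}$ and $R\preceq I$. Hence (11) becomes

$$\Phi(t)\le Ct^{1+1/80}+6t\sum_{i,j}w_iw_j\gamma_{ij}^{2\kappa(t)}E(r_{ij}'Z)^2.$$

Finally,

$$\int_0^{t_0}\gamma_{ij}^{2\kappa(t)}\frac{dt}t\le20\sum_{r\ge1}\frac{\gamma_{ij}^{2r}}r=20L_{ij}.$$

Therefore $E[Z'H_\Xi Z]\le C+120\,E[Z'RZ]\le C$, which proves (9). ∎

### E. Proof of Lemma 4

We add noise that makes the density strongly log-concave while preserving the information in nearly parallel pairs.

Note that $\Sigma=E\,\mathrm{Cov}(V^\dagger e\mid e\bmod\mathrm{range}\,V)$. Let $\tilde e$ be $e$ plus extra noise, and let $\omega$ be side information, with the extra noise and $\omega$ jointly independent of $e$. Revealing the extra noise can only reduce the expected covariance, so

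$$\Sigma\preceq E\,\mathrm{Cov}(V^\dagger\tilde e\mid\tilde e\bmod\mathrm{range}\,V,\ \omega).$$

The Brascamp–Lieb inequality [16] states that a density proportional to $\exp(-\Psi)$, with $\Psi$ strongly convex, has covariance at most $E[(\nabla^2\Psi)^{-1}]$. For nonsmooth $\Psi$ on a convex domain, it holds with the almost everywhere Hessian, by mollification on compact convex subsets. Suppose that the density $f_\omega$ of $\tilde e$ given $\omega$ is strongly log-concave. Applying the inequality on each coset gives

$$\Sigma\preceq E[\mathcal H^{-1}],\qquad\mathcal H\triangleq V'\nabla^2(-\log f_\omega)(\tilde e)V.\tag{12}$$

*Step 1: The extra noise.* Add to each $e_i$ an independent variable that equals $1$ or $-1$ with probability $1/4$ each, and is otherwise uniform on $[-1,1]$. The sum $\xi_i$ has the density $p$ of Lemma 6.

Give each index an independent *mode* $\ell\ge0$, with probability $1/((\ell+1)(\ell+2))$. The modes constitute $\omega$. Form blocks as follows.

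- In each cluster of Lemma 5, the indices of mode $0$ form one block, with $\beta_i=w_i$.
- An index of mode $\ell\ge1$ forms its own block, with $\beta_i=\min(1,2^\ell w_i)$.

Draw independent variables $\eta_i$ for the indices and $\eta_K$ for the clusters, all with density $\phi$. Put $\tilde e_i=\xi_i+\beta_i\eta_K$ if $i\in K$ has mode $0$, and $\tilde e_i=\xi_i+\beta_i\eta_i$ otherwise. Given $\omega$, the blocks are independent and have densities of the form in Lemma 6. These are log-concave by Prékopa's theorem, and Lemma 6 gives $\mathcal H\succeq cV'V$.

Two events supply more curvature.

Say that $i$ *fires at level* $\ell\ge1$ if its mode is $\ell$, $2^\ell w_i\le1$, $\xi_i>2-\beta_i$ and $\eta_i>0$. Then $t_-=(\tilde e_i-2)/\beta_i$, so its block contributes at least $c4^{-\ell}q_iq_i'$ to $\mathcal H$. When $2^\ell w_i\le1$,

$$\Pr(i\text{ fires at level }\ell)\asymp2^\ell w_i/\ell^2.\tag{13}$$

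Call $i$ *close* if its mode is $0$ and $|\xi_i|>2-w_i$. This has probability at most $w_i/4$. Say that the cluster $K$ has the *pinch* $(i,j,\lambda)$ if $i$ and $j$ are its only close indices and

$$\xi_i=2-w_it_i,\qquad\xi_j=-2+w_jt_j,\qquad\lambda=t_i+t_j\le\tfrac12,\qquad|\eta_K|<\tfrac12.$$

In this case $t_-=(\tilde e_i-2)/w_i$, $t_+=(\tilde e_j+2)/w_j$ and $t_+-t_-=\lambda$. The block then contributes at least

$$c\,(q_iq_i'+q_jq_j'+g_{ij}g_{ij}'/\lambda^2).$$

With probability at least $1/2$, no other member of the cluster is close. Hence, for distinct $i,j\in K$,

$$\Pr(\text{pinch }(i,j,d\lambda))\asymp w_iw_j\lambda\,d\lambda,\qquad0<\lambda\le\tfrac12.\tag{14}$$

Let $\zeta_K$ record the pinch, or its absence. Put $g_K=g_{ij}/\lambda$ if there is a pinch, and $g_K=0$ otherwise.

*Step 2: Decoupling.* Condition on all the $\zeta_K$. Expose the triples (mode, $\xi_i$, $\eta_i$) one at a time. We claim that an index outside a pinch fires at each level with at least one third of its unconditional probability, whatever has been exposed.

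If its cluster has a pinch, the conditioning says only that the index is not close, and firing implies this. If its cluster has no pinch, the claim follows from Bayes' rule. Indeed, given all the triples, the probability of no pinch lies between $\Pr(|\eta_K|\ge1/2)>1/3$ and $1$.

Discard firings at random so that each conditional probability is exactly one third of the unconditional one. Let $\nu_i$ be the retained level, or $\infty$ if there is none. For an index in a pinch, draw $\nu_i$ afresh from the same law. All the $\nu_i$ and $\zeta_K$ are now independent. Since an index in a pinch already contributes $cq_iq_i'$,

$$\mathcal H\succeq cG,\qquad G\triangleq V'V+\sum_i4^{-\nu_i}q_iq_i'+\sum_Kg_Kg_K'.\tag{15}$$

*Step 3: Truncation.* For $\ell\ge1$, put $\tau=2^\ell$ and define

$$G_\ell=\frac1\tau\sum_{\tau w_i>1}w_iq_iq_i'+\frac1{\tau^2}\sum_i1\{\nu_i=\ell\}q_iq_i'+\frac1\tau\sum_K1\{|g_K|^2\le1/\tau\}g_Kg_K'.$$

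Then $0\preceq G_\ell\preceq G$, and each random summand has norm at most $\tau^{-2}$.

By (13), the mean of the first two sums lies between $cS/(\tau\ell^2)$ and $CS/\tau$. By (14), the mean of the third is comparable to

$$\frac1\tau\sum_{i\sim j}w_iw_j\log_+\!\Big(\frac1{2\sqrt\tau|g_{ij}|}\Big)g_{ij}g_{ij}'.$$

The logarithm lies between $L_{ij}/2-C\ell$ and $L_{ij}/2$. Also, $\sum_{i\sim j}w_iw_jg_{ij}g_{ij}'\preceq8S$. Lemma 5 now shows that $M_\ell\triangleq EG_\ell$ satisfies

$$\frac c{\tau\ell^3}I\preceq M_\ell\preceq\frac C\tau I.\tag{16}$$

*Step 4: Inversion.* Fix a unit vector $a_1$, and define

$$z_\ell=M_\ell^{-1}a_\ell,\qquad a_{\ell+1}=a_\ell-G_\ell z_\ell=-(G_\ell-M_\ell)z_\ell.$$

By induction, $a_\ell$ has degree less than $\ell$ in the variables $\nu_i,\zeta_K$. Apply Lemma 7 with $b=\tau^{-2}$ and $\sigma^2=b\|M_\ell\|\le C\tau^{-3}$. With (16), this gives

$$\|a_{\ell+1}\|_{L^2}\le C\ell^42^{-\ell/2}\|a_\ell\|_{L^2}.$$

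These norms decay faster than any exponential. Since $G\succeq V'V\succ0$, we have $G^{-1/2}a_1=\sum_\ell G^{-1/2}G_\ell z_\ell$ in $L^2$. Moreover $G_\ell G^{-1}G_\ell\preceq G_\ell$, so

$$\big(E[a_1'G^{-1}a_1]\big)^{1/2}\le\sum_\ell\big(E[z_\ell'(a_\ell-a_{\ell+1})]\big)^{1/2}\le C\sum_\ell(2^\ell\ell^3)^{1/2}\|a_\ell\|_{L^2}\le C.$$

Combining this with (12) and (15) proves the lemma. ∎

### F. Proof of Lemma 5

The numbers $\theta_{ij}=\|q_iq_i'-q_jq_j'\|$ form a pseudometric. Let $W_i(\theta)$ be the total weight of the closed ball of radius $\theta$ about $i$. By (7), $W_i(1/2)\le4/3$. Link $i$ and $j$ if

$$\theta_{ij}\le1/10\quad\text{and}\quad\max\{W_i(\theta_{ij}),W_j(\theta_{ij})\}\ge100\,\theta_{ij}.$$

The clusters are the connected components.

We claim that each cluster has diameter less than $1/4$. Otherwise, follow a path from some $i_0$ until its distance from $i_0$ first reaches $1/4$. Each link of length $\theta$ supplies a ball of radius $\theta$ and weight at least $100\theta$, centered at one of its endpoints. Distance from $i_0$ maps this ball into an interval of length $2\theta$, and these intervals cover $[0,1/4]$.

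By Vitali's covering lemma, some disjoint subfamily has total length at least $1/12$. The corresponding balls are disjoint, lie within distance $1/2$ of $i_0$, and have total weight at least $100/24>4/3$. This is a contradiction.

So each cluster has weight at most $4/3$, and the signs can be chosen with $\gamma_{ij}>0$ for $i\sim j$. Then $|g_{ij}|^2=2(1-\gamma_{ij})\in[\theta_{ij}^2,2\theta_{ij}^2]$.

Fix $i$ and consider $\sum_{j\not\sim i}w_jL_{ij}$. If $\theta_{ij}>1/10$, then $L_{ij}\le100\gamma_{ij}^2$, so these terms sum to at most $100$. Among the remaining $j$, those with $\theta_{ij}\le\theta$ have total weight at most $100\theta$, since they are not linked to $i$. They contribute at most $\int_0^1 100\theta\cdot2\,d\theta/\theta=200$. By (8), the part of $R$ coming from pairs in different clusters is at most $CS$.

For $i\sim j$, we have $r_{ij}=g_{ij}+(1-\gamma_{ij})q_i$ and $(1-\gamma_{ij})^2L_{ij}\le1$. Hence $R\preceq2R_0+CS$ and $R_0\preceq2R+CS$. The lemma follows from $S+R=I$. ∎

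### G. Proof of Lemma 6

We keep the remainder terms in the one-dimensional transport proof of the Prékopa–Leindler inequality, an idea also used in [17].

Let $F(\xi,t)$ be the integrand. On its support,

$$-\log F-|\xi-\beta t|^2/18-t^2/2$$

is convex, and $|\partial_t\log F|\le3$. Put $f_\pm=f(\xi\pm\epsilon b)$. Let $Q_\pm$ be the quantile functions of the densities $F(\xi\pm\epsilon b,\cdot)/f_\pm$, and let $D=Q_+-Q_-$. For small $\epsilon$, their derivatives satisfy

$$\dot Q_\pm=f_\pm/F(\xi\pm\epsilon b,Q_\pm)\le C\lambda.$$

Substitute $t=(Q_++Q_-)/2$ in $f(\xi)$ and use the convexity above:

$$\frac{f(\xi)}{\sqrt{f_+f_-}}\ge\int_0^1\exp\Big(\frac{|2\epsilon b-\beta D|^2}{72}+\frac{D^2}8\Big)\frac{\dot Q_++\dot Q_-}{2\sqrt{\dot Q_+\dot Q_-}}.$$

The last factor is at least $1+\dot D^2/(2(\dot Q_++\dot Q_-)^2)$. Therefore

$$\frac{f(\xi)}{\sqrt{f_+f_-}}\ge1+c\int_0^1\Big(|2\epsilon b-\beta D|^2+D^2+\frac{\dot D^2}{\lambda^2}\Big).$$

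Here $D(0)=2\epsilon\,\partial_bt_-$, $D(1)=2\epsilon\,\partial_bt_+$ and $\lambda\le2$. The lemma now follows from

$$|2\epsilon b|^2\le2|2\epsilon b-\beta D|^2+8D^2,\qquad\max D^2\le2\!\int\! D^2+2\!\int\!\dot D^2,\qquad(D(1)-D(0))^2\le\int\!\dot D^2.\quad∎$$

### H. Proof of Lemma 7

Let $E_\alpha$ integrate out $\omega_\alpha$, and put $Q_\alpha=1-E_\alpha$. The vector $\tilde z=\sum Y_\alpha z$ has degree at most $\ell$. All norms and inner products below are in $L^2$.

For $f=z$ and for $f=\tilde z$, the Hoeffding decomposition [18] gives $\sum\|Q_\alpha f\|^2\le\ell\|f\|^2$. Jensen's inequality gives

$$\sum_\alpha\|Y_\alpha E_\alpha f\|^2\le\sum_\alpha E[f'(EY_\alpha^2)f]\le\sigma^2\|f\|^2.$$

Since $Y_\alpha$ is centered,

$$\langle\tilde z,Y_\alpha z\rangle=\langle Q_\alpha\tilde z,Y_\alpha E_\alpha z\rangle+\langle Y_\alpha E_\alpha\tilde z,Q_\alpha z\rangle+\langle Q_\alpha\tilde z,Y_\alpha Q_\alpha z\rangle.$$

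Summing over $\alpha$ and applying Cauchy–Schwarz gives $\|\tilde z\|^2\le(2\sqrt\ell\,\sigma+\ell b)\|\tilde z\|\|z\|$. ∎

### I. Proof of Theorem 2

We use a leave-one-out argument, as in the sampling lemma of [19]. Delete constraint $i$ from (2), and let $x^{(i)}$ be the least-norm minimizer. It does not depend on $\mu_i$. Condition on the other prior values, and put $b=|x^{(i)}_i-x_i|$. Let $s$ be the distance from $x_i$ to the end of its allowed interval on the side of $x_i^{(i)}$. Then $s$ is uniform on $[0,2\rho]$.

If $s>b$, then $\hat x=x^{(i)}$, and the constraint is almost surely inactive. If $s<b$, then $\hat x_i$ lies at that end of the interval. Otherwise a small move toward $x^{(i)}$ would stay feasible, and would either reduce the objective or preserve it and reduce the norm.

Thus $|\hat x_i-x_i|=\min(b,s)$. The conditional probability that the constraint is active is $\pi_i=\min(1,b/(2\rho))$, and

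$$E\min(b,s)=2\rho\pi_i(1-\pi_i/2)\in[\rho\pi_i,\,2\rho\pi_i].$$

Averaging over the other prior values completes the proof. ∎
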